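\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\gS}{\mathcal{S}}
\newcommand{\gA}{\mathcal{A}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\pib}{\pi_{\mathrm{b}}}
\newcommand{\pidp}{\pi_{\mathrm{DP}}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Nmin}{N_{\wedge}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof and a Correction of the Decision-Point Safety Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision Points RL (DPRL) changes a behavior policy only at state-action pairs observed at least $\Nmin$ times. Its main guarantee, due to Sharma, Benac, Parbhoo and Doshi-Velez, bounds the loss in terms of the observed number $C(\Nmin)$ of such pairs. We give a short proof of this inequality, with its original constant, when the candidate pairs are chosen independently of the returns. The only result the proof quotes is Hoeffding's lemma. We do not prove the theorem exactly as printed, because it is false: on a two-state MDP, the loss exceeds any prescribed multiple of the bound with probability close to one. The printed inequality does hold after a sample split. For the unmodified algorithm, we prove a bound with the same leading constant in which pairs are counted at a lower threshold.
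\end{abstract}

\section{Introduction}

Safe policy improvement (SPI) asks for a policy, learned from logged trajectories, that is unlikely to be much worse than the behavior policy $\pib$ that produced them. Standard guarantees grow with the size of the state-action space, even if the data cover little of it. \citet{sharma} proposed DPRL to remove this dependence. Their Theorem~1 asserts that, with probability at least $1-\delta$, the learned policy $\pidp$ satisfies
\begin{equation}
\rho(\pidp)-\rho(\pib)\ \ge\ -\frac{\Vmax}{1-\gamma}\sqrt{\frac{1}{\Nmin}\log\frac{C(\Nmin)}{\delta}}.
\tag{$\star$}\label{eq:star}
\end{equation}

A proof faces two difficulties. First, the estimated advantage is a difference of two averages that share returns and have random sample sizes. Second, the set counted by $C(\Nmin)$ is selected by the same data. The first difficulty has a short solution: stop each trajectory when it reaches the state, and again when it takes the action. The second cannot be overcome without changing the statement.

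We establish three results. (i) We prove \eqref{eq:star} for any candidate set chosen independently of the returns (Theorem~\ref{thm:fixed}). With a sample split, this gives \eqref{eq:star} verbatim, including the observed $C(\Nmin)$ (Corollary~\ref{cor:star}). (ii) We disprove \eqref{eq:star} for unmodified DPRL, even up to a constant factor (Theorem~\ref{thm:false}). (iii) We prove a replacement for unmodified DPRL that is computable from the data and does not involve $|\gS|$ or $|\gA|$ (Theorem~\ref{thm:observed}).

\section{Related Work}

\textbf{Safe policy improvement.}
\citet{laroche} use a count threshold to decide where the behavior may be changed, and \citet{wienhoft} and \citet{engelen} sharpen their guarantee. These bounds involve $|\gS|$ and $|\gA|$. \citet{scholl} show that the safety claim of \citet{nadjahi} rests on an assumption that can fail. They prove a guarantee for a modified algorithm by applying Hoeffding's inequality to Monte Carlo action values. That argument is close to ours, but it uses a known $\pib$ and so needs no separate estimate of the state value. The only earlier argument for \eqref{eq:star} that we know is that of \citet{sharma}; we refer throughout to their arXiv version.

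\textbf{Inference after selection.}
Sample means are known to be biased under adaptive sampling and under conditioning \citep{nie,shin}, and data-dependent hypothesis sets require their own generalization bounds \citep{foster}. Our counterexample is a selection effect of this kind, although the behavior policy is fixed and the candidates are selected by counts alone. Our two remedies are classical: data splitting \citep{cox} and symmetrization \citep{vc}.

\section{Background}

Consider an MDP with countable state and action sets $\gS,\gA$, discount $\gamma\in[0,1)$, rewards in $[0,R_{\max}]$ and a fixed start state. The dataset $\gD$ consists of $N$ independent trajectories of a stationary policy $\pib$, each run forever or until a terminal state. Write $\rho(\pi)$ for the value of $\pi$ at the start state. Write $V$, $Q$ and $A=Q-V$ for the value, action value and advantage of $\pib$. As in the proof of \citet{sharma}, discounted returns under $\pib$ lie in $[0,\Vmax]$. The choice $\Vmax=R_{\max}/(1-\gamma)$ is always valid.

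Let $n(s)$ and $n(s,a)$ be the numbers of trajectories containing $s$ and $(s,a)$. The first-visit estimates $\hat V(s)$ and $\hat Q(s,a)$ average, over those trajectories, the return from the first occurrence. Put
\[
\hat A(s,a)=\hat Q(s,a)-\hat V(s),\qquad F(k)=\{(s,a):n(s,a)\ge k\},\qquad C(k)=|F(k)|.
\]
A pair is \emph{eligible} if $n(s,a)\ge\Nmin$ and $\hat A(s,a)\ge0$. A policy is \emph{admissible} if at each state it either defers to $\pib$ or plays an eligible action. DPRL plays an eligible action wherever one exists, choosing among them with a planner. Our results hold for every planner.

Throughout, $\Nmin\ge1$ and $\delta\in(0,1)$. A count of zero inside a logarithm is read as one, and an infinite count makes a bound vacuous.

\section{Challenges with the Prior Analysis}
\label{sec:challenges}

\textbf{Issues with random index sets.}
\citet{sharma} split $\hat A(s,a)$ into three sums of partial returns and apply McDiarmid's inequality. The index sets of these sums are random, and conditioning on them moves the mean. For example, take a one-step problem with two equally likely actions paying $0$ and $1$. Given that every trajectory chose the first action, its estimated advantage is $0$, while its true advantage is $-1/2$. Lemma~\ref{lem:pair} avoids this problem. Their next step is a union bound over the random set $F(\Nmin)$, and the following example shows that this step cannot be repaired.

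\textbf{Illustrative example.}
There are two states, a start state $s$ and an absorbing state $z$, and $K$ actions. Let $\gamma=1-1/K$. At $s$, every action leads to $z$ with probability $1/K$ and back to $s$ otherwise. Action $1$ pays a small bonus $r\le1/K$ at $s$, and the other actions pay nothing there. Every step at $z$ pays $1/K$, so $\Vmax=R_{\max}/(1-\gamma)=1$. The behavior is uniform at $s$ and plays action $1$ at $z$.

An action gains on a rival's count only through trajectories that contain it and miss the rival. Such trajectories tend to be short, so they reach $z$ early and have high returns. The most frequently observed actions are therefore overvalued, by an amount of order $\sqrt{(\log K)/N}$. A high threshold keeps only these actions, which makes $C(\Nmin)$ small and leaves the bias in place. Theorem~\ref{thm:false} makes this precise.

\textbf{Counting visits.}
Letting $n(s,a)$ count repeated visits does not rescue \eqref{eq:star}. Take one state, $\gamma=0$, one infinite trajectory, and two equally likely actions with Bernoulli rewards of means $1/3$ and $2/3$. With probability $1/18$, the trajectory opens with the worse action and reward $1$, and the first use of the better action pays $0$. Only the worse action is then eligible, and the loss is $1/6$ however large $\Nmin$ is. We therefore count trajectories, as the first-visit estimates do.

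\section{Method}
\label{sec:method}

\textbf{Candidate sets.}
For $B\subseteq\gS\times\gA$, call a policy \emph{$B$-admissible} if at each state $s$ it either defers or plays an eligible action $a$ with $(s,a)\in B$. Unmodified DPRL is $F(\Nmin)$-admissible.

\textbf{Split DPRL.}
Divide the trajectories in advance into two parts, $\gD_1$ and $\gD_2$. Allow a pair only if it occurs in at least $\Nmin$ trajectories of $\gD_1$ and is eligible according to $\gD_2$. The planner may still use all of $\gD$ to choose among the allowed pairs. No knowledge of $\pib$ is needed.

\section{Analysis}

We first bound the loss for a fixed candidate set. Complete proofs of all statements are in Appendix~\ref{sec:proofs}.

\begin{theorem}[Fixed candidates]
\label{thm:fixed}
Fix a finite set $B\subseteq\gS\times\gA$. With probability at least $1-\delta$, every $B$-admissible policy $\pi$ satisfies
\[
\rho(\pi)-\rho(\pib)\ \ge\ -\frac{\Vmax}{1-\gamma}\sqrt{\frac1{\Nmin}\log\frac{|B|}{\delta}}.
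\]
\end{theorem}

\begin{corollary}[The original inequality]
\label{cor:star}
(a) Split DPRL satisfies \eqref{eq:star} with probability at least $1-\delta$, where $C(\Nmin)$ is the count observed in the whole dataset.
(b) For every fixed finite $B$, unmodified DPRL satisfies \eqref{eq:star} with probability at least $1-\delta-\Pr[F(\Nmin)\ne B]$.
\end{corollary}

\textbf{Proof sketch.}
Reveal each trajectory up to its first visit to $s$, then up to its first use of $(s,a)$, and then entirely. Each of the last two stages adds a centered sum of independent bounded terms to the error $\hat A-A$. The number of terms is known before the stage begins, so Hoeffding's lemma applies to each stage. A union bound and the Bellman equation finish the proof.

\textbf{Discussion.}
Part (b) gives the original theorem whenever $F(\Nmin)$ is not random, which is how the original proof treats it. It also shows that, for a fixed finite MDP and fixed $\Nmin$, the failure probability is at most $\delta+o(1)$ as $N\to\infty$. To see this, let $B$ be the set of pairs that $\pib$ can reach.

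\textbf{Comparison to the original proof.}
We keep the outline of \citet{sharma}: a tail bound for one pair, a union bound, and a comparison of values. The simplification is in the tail bound. It needs neither the three-way decomposition nor McDiarmid's inequality, and it accounts for the random sample sizes. The overlap between $\hat Q$ and $\hat V$ takes one line, because it only shrinks the coefficients of the returns. No constant is lost, whereas bounding $\hat Q$ and $\hat V$ separately would cost a factor $\sqrt2$.

\medskip
The next theorem shows that the extra term in part (b) cannot be dropped.

\begin{theorem}[Failure with the observed count]
\label{thm:false}
Let $L\ge1$ and $\beta,\delta\in(0,1)$. There are $K,r,N,\Nmin$ such that, in the two-state MDP of Section~\ref{sec:challenges}, unmodified DPRL satisfies
\[
\rho(\pidp)-\rho(\pib)\ <\ -L\,\frac{\Vmax}{1-\gamma}\sqrt{\frac1{\Nmin}\log\frac{C(\Nmin)}{\delta}}
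\]
with probability at least $1-\beta$.
\end{theorem}

\textbf{Proof sketch.}
For large $N$, the counts and the estimation errors are nearly jointly Gaussian. One covariance calculation gives the bias of the most frequent action. We choose the bonus so that this bias hides the action's true disadvantage. We then choose the threshold so that $\log C(\Nmin)$ is a small fraction of $\log K$.

\medskip
An observed count can still be used without splitting, provided it is taken at a lower threshold.

\begin{theorem}[Unmodified DPRL]
\label{thm:observed}
Fix an integer $k\ge1$ with $\ell:=\Nmin-2\sqrt{\Nmin}-k>0$. With probability at least $1-\delta$, every admissible policy $\pi$, including $\pidp$, satisfies
\[
\rho(\pi)-\rho(\pib)\ \ge\ -\frac{\Vmax}{1-\gamma}\cdot\frac{2+\sqrt{\log(4C(k)/\delta)}}{\sqrt{\ell}}.
\]
\end{theorem}

\textbf{Proof sketch.}
Split the data at random, in the analysis only. With probability at least $1/4$, a badly estimated pair of $F(\Nmin)$ occurs $k$ times in the first part and remains badly estimated in the second. The tail bound behind Theorem~\ref{thm:fixed} makes this unlikely.

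\textbf{Discussion.}
For $k=o(\Nmin)$ we have $\ell\sim\Nmin$, so the square root of the logarithm has the same leading coefficient as in \eqref{eq:star}. For large $\Nmin$, one may also take $k$ to be any fixed fraction of $\Nmin$ below one, at the price of a constant factor. By Theorem~\ref{thm:false}, no constant factor suffices at $k=\Nmin$.

\section{Limitations and Discussion}

Each repair has a cost. Split DPRL needs $\Nmin$ occurrences in both parts of the data, and $C(k)$ can be much larger than $C(\Nmin)$. The counterexample uses many actions, a long horizon and a threshold near the typical count. It refutes the general guarantee but does not bear on the reported experiments. Our results concern first-visit estimates from trajectories, which is the setting of the original proof. We do not treat independently sampled transitions or continuous states.

\section{Conclusion and Future Work}

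Two applications of Hoeffding's lemma give the decision-point bound, with its original constant, when the candidates are independent of the returns. Without that independence the bound is false, and counting at a lower threshold restores a data-dependent guarantee. In our counterexample the missing term has order $\log\frac1{1-\gamma}$ under the square root. We leave open whether adding such a term makes \eqref{eq:star} true up to a constant.

\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

\bibitem[Cox(1975)]{cox}
D.~R. Cox. A note on data-splitting for the evaluation of significance levels. \emph{Biometrika}, 62:441--444, 1975.

\bibitem[Engelen et~al.(2026)]{engelen}
K.~Engelen, M.~Suilen, T.~D. Sim\~ao, N.~Jansen, F.~A. Oliehoek and G.~A. P\'erez. Safe policy improvement from abstracted observations: Reliable offline reinforcement learning at scale. arXiv:2612.34767, 2026.

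\bibitem[Foster et~al.(2019)]{foster}
D.~J. Foster, S.~Greenberg, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Hypothesis set stability and generalization. arXiv:1904.04755, 2019.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Laroche et~al.(2019)]{laroche}
R.~Laroche, P.~Trichelair and R.~Tachet des Combes. Safe policy improvement with baseline bootstrapping. In \emph{ICML}, 2019. arXiv:1712.06924.

\bibitem[Lee et~al.(2016)]{lee}
J.~D. Lee, D.~L. Sun, Y.~Sun and J.~E. Taylor. Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics}, 44:907--927, 2016.

\bibitem[Nadjahi et~al.(2019)]{nadjahi}
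K.~Nadjahi, R.~Laroche and R.~Tachet des Combes. Safe policy improvement with soft baseline bootstrapping. arXiv:1907.05079, 2019.

\bibitem[Nie et~al.(2018)]{nie}
X.~Nie, X.~Tian, J.~Taylor and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. In \emph{AISTATS}, 2018. arXiv:1708.01977.

\bibitem[Scholl et~al.(2022)]{scholl}
P.~Scholl, F.~Dietrich, C.~Otte and S.~Udluft. Safe policy improvement approaches and their limitations. arXiv:2208.00724, 2022.

\bibitem[Sharma et~al.(2024)]{sharma}
A.~Sharma, L.~Benac, S.~Parbhoo and F.~Doshi-Velez. Decision-point guided safe policy improvement. arXiv:2410.09361, 2024. Conference version in \emph{AISTATS}, PMLR 258:2935--2943, 2025.

\bibitem[Shin et~al.(2020)]{shin}
J.~Shin, A.~Ramdas and A.~Rinaldo. On conditional versus marginal bias in multi-armed bandits. arXiv:2002.08422, 2020.

\bibitem[Singh and Sutton(1996)]{singh}
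S.~P. Singh and R.~S. Sutton. Reinforcement learning with replacing eligibility traces. \emph{Machine Learning}, 22:123--158, 1996.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16:264--280, 1971.

\bibitem[Wienh\"oft et~al.(2023)]{wienhoft}
P.~Wienh\"oft, M.~Suilen, T.~D. Sim\~ao, C.~Dubslaff, C.~Baier and N.~Jansen. More for less: Safe policy improvement with stronger performance guarantees. In \emph{IJCAI}, 2023. arXiv:2305.07958.

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

Rescale the rewards so that $\Vmax=1$, and write $\Delta=\hat A-A$.

\begin{lemma}[Hoeffding's lemma]
\label{lem:hoeffding}
If $X=c+\sum_i w_iX_i$, where $c$ and the $w_i$ are constants and the finitely many $X_i\in[0,1]$ are independent, then $\E e^{\lambda(X-\E X)}\le\exp(\lambda^2\sum_iw_i^2/8)$ for every real $\lambda$.
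\end{lemma}

\begin{proof}
See the proof of Theorem~2 of \citet{hoeffding}.
\end{proof}

The next lemma chains two conditional bounds in the manner of \citet{azuma}. It uses the familiar fact that first-visit returns are independent and unbiased \citep{singh}.

\begin{lemma}[One pair]
\label{lem:pair}
For a fixed pair $(s,a)$ and reals $m,\varepsilon>0$,
\[
\Pr[\,n(s,a)\ge m,\ \Delta(s,a)\ge\varepsilon\,]\le e^{-m\varepsilon^2}.
\]
\end{lemma}

\begin{proof}
Let $\gF$ record each trajectory up to its first arrival at $s$, before the action is drawn. Let $\gG\supseteq\gF$ record each trajectory up to its first use of $(s,a)$, before the reward is drawn. A trajectory with no such time is recorded entirely. Thus $\gF$ determines $n(s)$ and $\gG$ determines $n(s,a)$. When $n(s)\ge1$, put $\bar V=\E[\hat V(s)\mid\gG]$.

Given $\gG$, the returns from the first uses of $(s,a)$ are independent with mean $Q(s,a)$, by the strong Markov property. Hence $\Delta(s,a)$ has conditional mean $V(s)-\bar V$. It is an affine function of these $n(s,a)$ returns. A return that starts $d$ steps after the first arrival at $s$ has coefficient $1/n(s,a)-\gamma^d/n(s)\in[0,1/n(s,a)]$. By Lemma~\ref{lem:hoeffding},
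\[
\E\big[e^{\lambda\Delta(s,a)}\mid\gG\big]\le e^{\lambda^2/(8m)}\,e^{\lambda(V(s)-\bar V)}\qquad\text{on }\{n(s,a)\ge m\}.
\]
Given $\gF$, the variable $\bar V$ is an average of $n(s)$ conditional expected returns. Each depends only on its own trajectory, lies in $[0,1]$, and has mean $V(s)$. By Lemma~\ref{lem:hoeffding} again,
\[
\E\big[e^{\lambda(V(s)-\bar V)}\mid\gF\big]\le e^{\lambda^2/(8m)}\qquad\text{on }\{n(s)\ge m\}.
\]
Since $n(s)\ge n(s,a)$, these bounds give $\E[\mathbf 1\{n(s,a)\ge m\}\,e^{\lambda\Delta(s,a)}]\le e^{\lambda^2/(4m)}$. Apply Markov's inequality with $\lambda=2m\varepsilon$.
\end{proof}

The last lemma is a standard consequence of the performance difference identity of \citet{kakade}. We prove it directly.

\begin{lemma}[Values]
\label{lem:value}
Let $\varepsilon\ge0$ and let $\pi$ be admissible. If $\Delta(s,\pi(s))\le\varepsilon$ wherever $\pi$ does not defer, then $\rho(\pi)-\rho(\pib)\ge-\varepsilon/(1-\gamma)$.
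\end{lemma}

\begin{proof}
The mean of $A(s,a)$ under $a\sim\pi(\cdot\mid s)$ is $0$ where $\pi$ defers. Elsewhere it is at least $-\varepsilon$, because $\hat A\ge0$. By the Bellman equation, the bounded function $D=V-V^\pi$ satisfies $D(s)=\E_\pi[-A(s,a)+\gamma D(s')\mid s]\le\varepsilon+\gamma\sup D$. Take the supremum over $s$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:star}}

Put $\varepsilon=\sqrt{\log(|B|/\delta)/\Nmin}$. By Lemma~\ref{lem:pair} and a union bound, with probability at least $1-\delta$ we have $\Delta\le\varepsilon$ on $B\cap F(\Nmin)$. Lemma~\ref{lem:value} gives the theorem.

For part (a), condition on $\gD_1$ and let $B$ be the set of pairs occurring in at least $\Nmin$ of its trajectories. Apply the theorem to $\gD_2$ and use $|B|\le C(\Nmin)$. For part (b), on the event $F(\Nmin)=B$ the policy $\pidp$ is $B$-admissible and $|B|=C(\Nmin)$. \qed

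\subsection*{Proof of Theorem~\ref{thm:false}}

Fix $\eta>0$ with $12L\sqrt{10\eta}<1$. Put $h=\sqrt{\log K}$ and $r=Kh/(6\sqrt N)$. We will choose $K$ large and then $N$ large, so that in particular $r\le1/K$. Actions do not affect transitions. A policy that plays some $a\ne1$ at $s$ therefore loses exactly the behavior's expected bonus,
\begin{equation}
\label{eq:loss}
\sum_{t\ge0}\gamma^{2t}\,\frac rK=\frac r{1+\gamma}>\frac{Kh}{12\sqrt N}.
\end{equation}

\textbf{Step 1: one trajectory.}
Let $T$ be the number of steps spent at $s$, so that $\Pr[T>t]=\gamma^t$. Without the bonus, the return from a time $0\le t<T$ is $\gamma^{T-t}$. Let $\tau_a$ be the first time $a$ is played at $s$, with $\tau_a=\infty$ if it never is, and let $I_a=\mathbf 1\{\tau_a<\infty\}$. The probabilities that one given action, or two given actions, are never played at $s$ are
\[
v=\E\gamma^T=\frac{\gamma}{1+\gamma}\qquad\text{and}\qquad w=\E(1-2/K)^T .
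\]
Put $p=\E I_a=1-v>1/2$. As $K\to\infty$, $T/K$ converges in law to a unit exponential. Hence $v\to1/2$, $w\to1/3$ and $\Var(\gamma^T)\to1/12$, and so
\[
\Cov(I_1,I_2)=w-v^2\to\tfrac1{12},\qquad \sigma^2:=\Cov(I_1,I_1-I_2)=v-w\to\tfrac16 .
\]

Given the history through the choice of action at a finite time $\tau_a$, the variable $T-\tau_a$ has the law of $T$. The $T-\tau_a-1$ later actions at $s$ are independent and uniform. Thus
\[
\zeta_a=\frac{I_a(\gamma^{T-\tau_a}-v)}p-(\gamma^T-v)
\]
has mean zero, and $|\zeta_a|\le3$. (The first term is zero when $I_a=0$.) By symmetry, $\gamma^T$ is uncorrelated with $I_1-I_2$. Also, $I_1(I_1-I_2)$ is the indicator that $\tau_1<\tau_2$ and that action $2$ is not played at $s$ after $\tau_1$. Since $\Pr[\tau_1<\tau_2]=(1-w)/2$,
\[
\kappa:=\Cov(\zeta_1,I_1-I_2)=\frac{1-w}{2p}\,\E\big[\gamma^{T-1}(\gamma^T-v)\big]=\frac{(1-w)\Var(\gamma^T)}{2p\gamma}\to\frac1{18}.
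\]
Set $\alpha=\kappa/\sigma^2$, so that $\alpha\to1/3$.

\textbf{Step 2: many trajectories.}
Fix $K$. The law of the state-action paths does not depend on $r$. By linearity in the rewards, $\hat A(s,a)=\hat A_0(a)+r\hat A_1(a)$. Here $\hat A_0$ is computed without the bonus, and $\hat A_1$ is computed with reward $1$ at $(s,1)$ and $0$ elsewhere. The central limit theorem and $n(s,a)/N\to p$ give, as $N\to\infty$,
\begin{equation}
\label{eq:clt}
\Big(\frac{n(s,a)-Np}{\sqrt N},\ \sqrt N\hat A_0(a)\Big)_{a\le K}\ \Longrightarrow\ (U_a,Z_a)_{a\le K},
\end{equation}
where the limit is centered Gaussian with the covariance of $(I_a,\zeta_a)_{a\le K}$. For $a\ne1$, the law of large numbers shows that $\hat A_1(a)$ converges to the corresponding true advantage, which is $-1/K$. Therefore
\begin{equation}
\label{eq:shift}
\sqrt N\hat A(s,a)-\sqrt N\hat A_0(a)\to-h/6\quad\text{in probability, for }a\ne1.
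\end{equation}

\textbf{Step 3: the most frequent action.}
In this step $K\to\infty$, and limits of random variables are in probability. For large $K$ we may write $U_a=W+\sigma e_a$. Here the $e_a$ are independent standard normals, and $W$ is an independent centered normal of variance $w-v^2$. Let $a^*$ maximize $U_a$. The standard limit $\max_a e_a/h\to\sqrt2$ gives $U_{a^*}/h\to1/\sqrt3$.

We now separate $Z$ into a part that affects the selection and an independent remainder, as is usual in Gaussian selective inference \citep{lee}. Each $Z_a-\alpha U_a$ is uncorrelated with each difference $U_b-U_c$. This follows from symmetry if $a\notin\{b,c\}$, and from the choice of $\alpha$ otherwise. The differences determine $a^*$, so the Gaussian vector $(Z_a-\alpha U_a)_a$ is independent of $a^*$. Thus $Z_{a^*}-\alpha U_{a^*}$ has the law of $Z_1-\alpha U_1$, whose variance is bounded in $K$. It follows that
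\[
Z_{a^*}/h\to\frac1{3\sqrt3}>\frac16 .
\]

Put $u=(1-\eta)\sqrt2\,\sigma h$. With probability tending to one, $U_1<u<U_{a^*}$ and $W\le\eta\sqrt2\,\sigma h$. Under the last condition, $U_a\ge u$ forces $e_a\ge(1-2\eta)\sqrt2\,h$. The expected number of $e_a$ this large is at most $K^{1-(1-2\eta)^2}\le K^{4\eta}$. Using Markov's inequality for this number, we can fix $K$ so large that, with probability greater than $1-\beta$,
\begin{equation}
\label{eq:event}
U_1<u,\qquad \text{some $a\ne1$ has $U_a>u$ and $Z_a>h/6$},\qquad 1+|\{a:U_a\ge u\}|\le\delta K^{5\eta}.
\end{equation}

\textbf{Step 4: the threshold.}
Let $\Nmin=\lceil Np+u\sqrt N\rceil$, which lies in $[N/2,N]$ for large $N$. The conditions \eqref{eq:event} define an open subset of $\mathbb R^{2K}$. By \eqref{eq:clt}, \eqref{eq:shift} and the portmanteau theorem, for large $N$ the following hold together with probability at least $1-\beta$:
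\begin{itemize}
\item action $1$ is not eligible at $s$;
\item some other action is eligible at $s$;
\item $C(\Nmin)\le\delta K^{5\eta}$, where the count includes the pair $(z,1)$.
\end{itemize}
On this event DPRL plays some $a\ne1$ at $s$, whatever its planner does, and incurs the loss \eqref{eq:loss}. On the same event,
\[
L\,\frac{\Vmax}{1-\gamma}\sqrt{\frac1{\Nmin}\log\frac{C(\Nmin)}\delta}\ \le\ LKh\sqrt{\frac{10\eta}N}\ <\ \frac{Kh}{12\sqrt N}.
\]
This proves the theorem. \qed

\subsection*{Proof of Theorem~\ref{thm:observed}}

Write $m=\Nmin$ and $\varepsilon(c)=\sqrt{\log(4c/\delta)/\ell}$. Let $E$ be the event that some pair in $F(m)$ has $\Delta>\varepsilon(C(k))+2/\sqrt\ell$. By Lemma~\ref{lem:value}, it suffices to show that $\Pr[E]\le\delta$.

Mark each trajectory with probability $\theta=(k+\sqrt m)/m<1$, independently of the data and of the other marks. Let $B$ be the set of pairs occurring in at least $k$ marked trajectories, so that $|B|\le C(k)$. Primes denote quantities computed from the unmarked trajectories. Let $E'$ be the event that some pair in $B$ has $n'\ge\ell$ and $\Delta'>\varepsilon(|B|)$. Conditioning on the marks and the marked trajectories fixes $B$. Lemma~\ref{lem:pair} and a union bound then give $\Pr[E']\le\delta/4$.

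Now fix a dataset in $E$, a pair $(s,a)$ that witnesses $E$, and $m$ trajectories containing this pair. Let $X$ be the number of these $m$ trajectories that are marked. We claim that each of the following events has probability at most $1/4$ over the marks:
\begin{gather*}
\{|X-\theta m|>\sqrt m\},\qquad
\{n'(s,a)\ge\ell,\ \hat Q(s,a)-\hat Q'(s,a)>1/\sqrt\ell\},\\
\{n'(s)\ge\ell,\ \hat V'(s)-\hat V(s)>1/\sqrt\ell\}.
\end{gather*}
All three bounds follow from Chebyshev's inequality. For the first, $\Var X\le m/4$. For the second, condition on $n'(s,a)$. Then $\hat Q'(s,a)$ is the mean of a uniform sample without replacement from numbers in $[0,1]$ whose mean is $\hat Q(s,a)$, so its variance is at most $1/(4n'(s,a))$. The third follows in the same way by conditioning on $n'(s)$.

Outside these three events, $X\ge k$ and $n'(s)\ge n'(s,a)\ge m-X\ge\ell$. Hence $(s,a)\in B$ and $\Delta'(s,a)\ge\Delta(s,a)-2/\sqrt\ell>\varepsilon(|B|)$, so $E'$ occurs. Therefore $\Pr[E]/4\le\Pr[E']\le\delta/4$. \qed

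\end{document}
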